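\documentclass[11pt,letterpaper]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\lie}{\mathcal{L}}
\newcommand{\pp}[2]{#1^{\langle #2\rangle}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\halmos}{\hfill$\blacktriangle$}

\title{Change-Of-Bases Abstractions of Least Degree and a\\
Berger--Wang Formula for Polynomial Programs.}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A change-of-bases abstraction rewrites a polynomial program or hybrid
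system in new variables that are functions of the old ones. The
rewriting must be valid at all states, regardless of guards. We
determine, to within one, the least degree $d^*$ of the rewritten
dynamics when the old and the new variables are polynomials in each
other. If $\lambda$ is the exponential growth rate of the degrees of
the updates composed along control paths, then
$\lambda\le d^*\le\lfloor\lambda\rfloor+1$. The lower bound persists
when the new variables are arbitrary functions. We then prove that
$\lambda$ is the supremum of the dynamical degrees of the cycles of
the system, normalized by their lengths. This is an analogue of the
Berger--Wang formula for the joint spectral radius. It holds for
polynomial maps in every dimension, with no invertibility or dominance
assumption.

For systems with rational coefficients, it follows that $\lambda$ can
be computed to any precision, that an abstraction of degree at most
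$d^*+1$ can always be constructed, and that one of degree $d^*$ can be
constructed whenever $\lambda$ is not an integer. The exception cannot
be removed: for each fixed $d\ge2$, it is undecidable whether
$d^*\le d$, even among programs with $\lambda=d$.
\end{abstract}

\section{Introduction}

In this paper, we ask how far the degree of a polynomial program or
hybrid system can be lowered by rewriting it in new variables. The
setting is the \emph{Change-of-Bases} (CoB) framework of
Sankaranarayanan~\cite{San11,San12}. At each control location, one
chooses finitely many functions of the state whose updates and time
derivatives are again polynomials in the chosen functions, of degree
at most some limit $d$. Invariants of the rewritten system yield
invariants of the original by substitution. Given $d$ and a finite
dimensional template, the fixed point iteration of~\cite{San12} finds
the largest such family of functions inside the template. If the
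result omits the variables of interest, the iteration does not tell us
whether a larger template would succeed.

Call an abstraction \emph{exact} if the original variables are
polynomials in the new ones. Let $d^*$ be the least degree of an exact
abstraction whose new variables are polynomials. For an ordinary
differential equation (ODE), it is classical that $d^*\le2$. Discrete
transitions behave differently, because degrees can multiply when
updates are composed. Write $F_w$ for the update composed along a path
$w$ of the control graph, and put
\[ \lambda=\lim_{k\to\infty}\ \max_{|w|=k}\,(\deg F_w)^{1/k}\,. \]
As in~\cite{San12}, the rewriting is required to hold at all states, so
guards play no part in $d^*$ or $\lambda$. We make three
contributions.
\begin{enumerate}
\item[(a)] \emph{Degree growth is the only obstruction, up to
  rounding.} We show that $\lambda\le d^*\le\lfloor\lambda\rfloor+1$.
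  Thus $d^*=\lceil\lambda\rceil$ unless $\lambda$ is an integer. The
  lower bound also holds for non-polynomial changes of bases
  (Theorems~\ref{Thm:lower} and~\ref{Thm:upper}).
\item[(b)] \emph{The obstruction is visible on cycles.} We prove that
  \[ \lambda=\sup_{w\ \text{a cycle}}\ \lambda_1(F_w)^{1/|w|}\,, \]
  where $\lambda_1(F)=\lim_k(\deg F^k)^{1/k}$ is the dynamical degree
  of a single map, and a cycle may repeat transitions
  (Theorem~\ref{Thm:cycles}). The updates are arbitrary polynomial
  maps. This is the main technical result. For instance, if every
  cycle has dynamical degree $1$, then the whole system has an exact
  quadratic abstraction.
\item[(c)] \emph{The least degree is computable to within one, but not
  exactly.} For rational coefficients, we compute $\lambda$ to any
  precision and construct an exact abstraction of degree at most
  $d^*+1$. If $\lambda$ is not an integer, we construct one of degree
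  $d^*$ (Theorem~\ref{Thm:algorithm}). For each fixed $d\ge2$, the
  question $d^*\le d$ is undecidable among programs with $\lambda=d$
  (Theorem~\ref{Thm:undecidable}).
\end{enumerate}
The positive results are proved more generally for lowering the degree
of any given polynomial abstraction, exact or not.

\subsection{Motivating Examples}

The first example shows that the branches of a loop cannot be examined
separately.

\begin{example}\label{Ex:branches}
Fix $e\ge2$ and consider a loop with two branches,
\[ t_1:\ (x,y):=(x+y,\ y)\,,\qquad t_2:\ (x,y):=(x,\ y+x^e)\,. \]
The first branch is linear. The second becomes linear in the variables
$(x,y,x^e)$. For the whole loop, put $c=\lceil\sqrt e\,\rceil$ and use
the variables $(y,x,x^2,\ldots,x^c)$. Branch $t_1$ sends $x^j$ to
$(x+y)^j$, and the term $x^e$ in $t_2$ is a product of at most $c$ new
variables. The degree thus drops from $e$ to $c$.

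No change of bases does better. The $k$th iterate of the cycle $t_1t_2$
has degree $e^k$ and takes $2k$ steps. Hence $\lambda\ge\sqrt e$ and
$d^*=\lceil\sqrt e\,\rceil$. \halmos
\end{example}

The second example shows what can happen when $\lambda$ is an integer.

\begin{example}\label{Ex:threshold}
The loops $(x,y):=(x^2,y^2)$ and $(x,y):=(x^2y,y^2)$ both have
$\lambda=2$. The first has $d^*=2$. The $k$th iterate of the second
has degree $2^k+k2^{k-1}$, which is not $O(2^k)$, so it has $d^*=3$ by
Theorem~\ref{Thm:lower}. One might guess that the bound
$\deg F_w=O(d^{|w|})$ is always sufficient for $d^*\le d$. For programs
with branches, Theorem~\ref{Thm:undecidable} refutes this. \halmos
\end{example}

\subsection{Related Work}

Degree-bounded CoB abstractions of discrete and hybrid systems, and
their description by $d$-closed vector spaces, are due to
Sankaranarayanan~\cite{San12}. For ODEs, exact abstractions of degree
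two are known as \emph{quadratizations}. They always exist, and current
work concerns their size and other properties; see Bychkov et
al.~\cite{BIPK} and the survey of Kramer and Pogudin~\cite{KP}. Their
existence is the case of Theorem~\ref{Thm:upper} with no transitions.

\paragraph{Discrete Systems:} The case $d=1$ has received the most
attention. A program has an exact affine abstraction precisely when the
degrees of the maps $F_w$ are bounded. Versions of this fact appear in
Sontag's realization theory~\cite{Sontag} and in the study of locally
finite endomorphisms~\cite{FM}. Amrollahi et al.~\cite{Amr} and Cyphert
and Kincaid~\cite{CK} extract solvable abstractions of general loops
from polynomials of a prescribed degree. Degree growth was used by
Kung~\cite{Kung} to limit the parallel evaluation of non-linear
recurrences, and our lower bound is a count of the same kind. We have
not found a converse for $d\ge2$ in the literature.

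\paragraph{Joint Spectral Radius:} When the updates are monomial maps,
$\lambda$ is the joint spectral radius of their exponent matrices. The
weights in Theorem~\ref{Thm:upper} are modeled on the norms of Rota and
Strang~\cite{RS}, and Theorem~\ref{Thm:cycles} is modeled on the theorem
of Berger and Wang~\cite{BW}. Its proof closes up a recurrent orbit of
an ergodic measure, a strategy used for linear cocycles by
Kalinin~\cite{Kalinin} and Morris~\cite{Morris12}. Blondel and
Tsitsiklis~\cite{BT} showed that comparing a joint spectral radius with
a threshold is undecidable. Our undecidability proof uses a standard
encoding of word pairs by stochastic matrices (see~\cite{BC}), and is
close in spirit to the results of Dube on self-affine sets~\cite{Dube}
and of Monniaux on polyhedral invariants~\cite{Monniaux}.

\paragraph{Dynamical Degrees:} The logarithm of $\lambda_1(F)$ is the
algebraic entropy of Bellon and Viallet~\cite{BV}. For birational maps
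of surfaces, a Berger--Wang formula follows by combining Cantat's
action on a hyperbolic space~\cite{Cantat} with results of
Oreg\'on-Reyes~\cite{OR} and of Breuillard and Fujiwara~\cite{BF}. We
have not found such a formula for general maps in higher dimension.
The closest work is that of Xie~\cite{Xie}, who computes the dynamical
degrees of a \emph{single} dominant map to any precision. He obtains
three-term recursive inequalities from Siu's inequality and its
extensions~\cite{Dang,JL,LX}. Lemma~\ref{Lemma:convex} adapts his idea
to two different maps acting over unequal time spans. We chain these
inequalities over geometrically spaced times to control the seam that
arises when a long path is closed into a cycle.

\paragraph{Organization:} Section~\ref{Sec:growth} relates abstractions
to degree growth. Section~\ref{Sec:cycles} proves the cycle formula.
Section~\ref{Sec:finding} presents the resulting algorithms and the
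undecidability of the remaining case.

\section{Abstractions and Degree Growth}\label{Sec:growth}

We first recall the definitions of~\cite{San12} in the form that we
need.

\subsection{Preliminaries: Systems and Abstractions}

The degree of a polynomial map is the largest total degree of its
components. Constants, including $0$, have degree $0$.

\begin{definition}
A \emph{system} $\Pi$ over $x=(x_1,\ldots,x_n)$ has a finite set $L$ of
locations and a finite set of transitions $t:\ell\to\ell'$. Each
transition has a polynomial update $F_t:\R^n\to\R^n$. Each location
$\ell$ has a polynomial vector field, with Lie derivative $\lie_\ell$.
A \emph{program} is a system whose vector fields are zero.
\end{definition}

A \emph{path} $w=t_1\cdots t_k$ is a sequence of consecutive
transitions. Its length is $|w|=k$ and its update is
$F_w=F_{t_k}\circ\cdots\circ F_{t_1}$. Every location has an empty path,
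whose update is the identity. A \emph{cycle} is a nonempty path that
ends where it starts.

\begin{definition}\label{Def:abstraction}
Let $d\ge1$. An \emph{abstraction of degree at most $d$} is a family
$\beta$ of maps $\beta_\ell:\R^n\to\R^{m_\ell}$ such that
\begin{equation}\label{Eq:abstraction}
 \beta_{\ell'}\circ F_t=Q_t\circ\beta_\ell\quad(t:\ell\to\ell'),
 \qquad \lie_\ell\beta_\ell=G_\ell\circ\beta_\ell\quad(\ell\in L)
\end{equation}
for some polynomial maps $Q_t,G_\ell$ of degree at most $d$. The map
$\beta_\ell$ is assumed smooth if the vector field at $\ell$ is nonzero.
Otherwise it is arbitrary and the second identity is dropped.

The abstraction is \emph{polynomial} if every $\beta_\ell$ is a
polynomial map. It \emph{refines} an abstraction $\alpha$ if, for every
$\ell$, the components of $\alpha_\ell$ lie in the algebra
$\R[\beta_\ell]$ generated by those of $\beta_\ell$. It is \emph{exact}
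if it refines the identity.
\end{definition}

For a polynomial abstraction $\alpha$ of any degree, let $d^*(\alpha)$
be the least $d$ such that some polynomial abstraction of degree at most
$d$ refines $\alpha$. The number $d^*$ of the introduction is
$d^*(\mathrm{id})$.

For a vector space $V$ of functions, let $\pp{V}{d}$ be the span of all
products of at most $d$ elements of $V$, including the empty product
$1$. A collection of finite dimensional spaces $V_\ell$ is
\emph{$d$-closed} if
\[ V_{\ell'}\circ F_t\subseteq\pp{V_\ell}{d}\quad(t:\ell\to\ell'),
 \qquad \lie_\ell V_\ell\subseteq\pp{V_\ell}{d}\quad(\ell\in L)\,. \]
Condition~\eqref{Eq:abstraction} says that the components of the maps
$\beta_\ell$ span a $d$-closed collection.

\paragraph{Note:} Guards, initial sets and location invariants are
abstracted in~\cite{San12} by supersets of their images. They do not
enter~\eqref{Eq:abstraction}, so we omit them. In particular, our paths
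need not be feasible executions.

\subsection{The Growth Rate}

Let $\beta$ be a finite tuple of real functions on $\R^n$. For
$p\in\R[\beta]$, let $|p|_\beta$ be the least degree of a polynomial $Q$
with $p=Q\circ\beta$. The next lemma compares this with the ordinary
degree. For subalgebras of polynomial rings it is known (see Bahturin
and Olshanskii~\cite{BO}).

\begin{lemma}\label{Lemma:distortion}
There is a constant $C$, depending on $\beta$, with these properties.
\begin{enumerate}
\item If $p\in\R[\beta]$ is a polynomial in $x$, then
  $\deg p\le C|p|_\beta$.
\item If $\beta$ consists of polynomials, then $|p|_\beta\le C(1+\deg p)$
  for all $p\in\R[\beta]$.
\end{enumerate}
\end{lemma}
\begin{proof}
Recall that a real valuation on a field extends to a real valuation on
any larger field. We may assume $p\ne0$.

(1) The algebra of functions $B=\R[x,\beta]$ has a prime ideal
$\mathfrak p$ disjoint from the multiplicative set
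$\R[x]\setminus\{0\}$. The fraction field of $B/\mathfrak p$ contains
$\R(x)$. Extend the valuation $-\deg$ to a valuation $v$ on this field,
and choose $C\ge0$ with $v(\beta_i)\ge-C$ for all $i$. If
$p=Q\circ\beta$, then $-\deg p=v(p)\ge-C\deg Q$.

(2) Let $z$ be a new variable and $S=\R[z,z\beta_1,\ldots,z\beta_m]$. For
$p\in\R[\beta]$, we have $pz^k\in S$ iff $|p|_\beta\le k$. The
normalization $\bar S$ is a finite $S$-module, and hence so is
$\bar S\cap S[1/z]$. Therefore $z^c(\bar S\cap S[1/z])\subseteq S$ for
some $c$.

Let $v_1,\ldots,v_s$ be the valuations of the height one primes of
$\bar S$ that contain $z$. The element $pz^k$ lies in $S[1/z]$, so it has
nonnegative value at every other height one prime. It thus belongs to
$\bar S$ as soon as $k\,v_i(z)+v_i(p)\ge0$ for all $i$. Extending $v_i$ to
$\R(x,z)$ gives $v_i(p)\ge-c_i\deg p$, where
$c_i=\max_j\max(0,-v_i(x_j))$. Since $v_i(z)>0$, some
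$k=O(1+\deg p)$ suffices. Then $pz^{k+c}\in S$.
\end{proof}

Fix a polynomial abstraction $\alpha$. For a path $w$ from $\ell$ to
$\ell'$, choose a polynomial map $Q_w$ of least degree with
$\alpha_{\ell'}\circ F_w=Q_w\circ\alpha_\ell$, and put
\[ \deg_\alpha(w)=\max\bigl(1,\deg(\alpha_{\ell'}\circ F_w)\bigr),
 \qquad D(w)=\max(1,\deg Q_w)\,. \]
These numbers agree when $\alpha$ is the identity. In general,
Lemma~\ref{Lemma:distortion} gives a constant $C$ with
\begin{equation}\label{Eq:comparable}
 C^{-1}\deg_\alpha(w)\le D(w)\le C\deg_\alpha(w)\quad\text{for all } w.
\end{equation}
Clearly $D(ww')\le D(w)D(w')$. Let $D_k$ be the maximum of $D(w)$ over
paths of length $k$, or $1$ if there are none. Then
$D_{j+k}\le D_jD_k$, so the limits below exist by Fekete's lemma.

\begin{definition}
The \emph{growth rate} of $\alpha$, and the \emph{rate} of a cycle $w$,
are
\[ \lambda(\alpha)=\lim_{k\to\infty}D_k^{1/k}=\inf_{k\ge1}D_k^{1/k},
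 \qquad \rho_\alpha(w)=\lim_{k\to\infty}D(w^k)^{1/(k|w|)}\,. \]
\end{definition}

By~\eqref{Eq:comparable}, either limit may be computed with
$\deg_\alpha$ in place of $D$. We write $\lambda=\lambda(\mathrm{id})$.
Note that $\rho_{\mathrm{id}}(w)=\lambda_1(F_w)^{1/|w|}$.

\begin{theorem}\label{Thm:lower}
Let $\alpha$ be a polynomial abstraction. Suppose that it is refined by
an abstraction $\beta$ of degree at most $d$, polynomial or not. Then
$\deg_\alpha(w)=O(d^{|w|})$. In particular, $\lambda(\alpha)\le d$.
\end{theorem}
\begin{proof}
Let $w$ lead from $\ell$ to $\ell'$. By~\eqref{Eq:abstraction}, the
components of $\beta_{\ell'}\circ F_w$ are polynomials of degree at most
$d^{|w|}$ in $\beta_\ell$. Since $\alpha_{\ell'}$ is a fixed polynomial in
$\beta_{\ell'}$, each component $p$ of $\alpha_{\ell'}\circ F_w$ has
$|p|_{\beta_\ell}=O(d^{|w|})$. Apply Lemma~\ref{Lemma:distortion}(1).
\end{proof}

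\subsection{Lowering the Degree}

We now prove a converse. The new variables are products of the values
that $\alpha$ will take a few steps later, with later values given
greater weight.

\begin{theorem}\label{Thm:upper}
Let $\alpha$ be a polynomial abstraction and let $d>\lambda(\alpha)$ be an
integer. There is a $d$-closed collection of spaces
$V_\ell\subseteq\R[\alpha_\ell]$ containing the components of
$\alpha_\ell$. The spaces can be chosen to contain any prescribed finite
subsets of the algebras $\R[\alpha_\ell]$. Consequently,
\[ \lambda(\alpha)\le d^*(\alpha)\le\lfloor\lambda(\alpha)\rfloor+1\,. \]
\end{theorem}
\begin{proof}
Since $\lambda(\alpha)\ge1$, we have $d\ge2$. Choose $k\ge1$ and a
rational number $\theta$ with $1\le\theta<d$ and $D_k\le\theta^k$.

An \emph{atom} at $\ell$ is a component of $\alpha_{\ell'}\circ F_w$, where
$w$ is a path from $\ell$ to some $\ell'$ and $0\le|w|<k$. Give it the
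weight $\theta^{|w|}$. All weights lie between $1$ and $W=\theta^{k-1}$.
Let $U_\ell(s)$ be the span of the products of atoms at $\ell$ of total
weight at most $s$. These spaces are finite dimensional, and their union
over $s$ is $\R[\alpha_\ell]$. We make three observations.

First, $U_{\ell'}(s)\circ F_t\subseteq U_\ell(\theta s)$ for each transition
$t:\ell\to\ell'$. It suffices to check an atom that comes from a path
$w$. Its composition with $F_t$ comes from the path $tw$. If $|tw|<k$,
this is an atom of weight $\theta^{|w|+1}$. If $|tw|=k$, it is a
polynomial of degree at most $D_k\le\theta^{|w|+1}$ in the components of
$\alpha_\ell$, which are atoms of weight $1$.

Second, $\R[\alpha_\ell]$ is closed under $\lie_\ell$. So there is $c\ge0$
such that, at every location, the Lie derivatives of all atoms lie in
$U_\ell(c)$. The product rule gives
$\lie_\ell U_\ell(s)\subseteq U_\ell(s+c)$.

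Third, for $M\ge W$ we have
\[ U_\ell\bigl(dM-(d-1)W\bigr)\subseteq\pp{U_\ell(M)}{d}\,. \]
Indeed, take a product of atoms from the left side. Place its factors in
groups of weight at most $M$, closing a group when the next factor does
not fit. A closed group weighs more than $M-W$. If $d-1$ groups are
closed, the remaining factors weigh at most $M$ and form the last group.

Now take
\[ M\ge\max\left(\frac{(d-1)W}{d-\theta},\ W+\frac{c}{d-1}\right). \]
Both $\theta M$ and $M+c$ are then at most $dM-(d-1)W$. Hence the spaces
$V_\ell=U_\ell(M)$ are $d$-closed. They contain the components of
$\alpha_\ell$, and for large $M$ they contain the prescribed finite sets.
The final assertion follows from Theorem~\ref{Thm:lower} and the choice
$d=\lfloor\lambda(\alpha)\rfloor+1$.
\end{proof}

\paragraph{Note:} A refinement step of the iteration in~\cite{San12} never
discards an element of a $d$-closed collection that lies in the current
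spaces. Hence, if $\lambda<d$, that iteration returns an exact abstraction
as soon as its template contains all polynomials up to a sufficiently
large degree. If $\lambda>d$, it does not do so for any template. In the
first case, we may also include in $V_\ell$ the polynomials that occur in
the guards and location invariants. These conditions then become linear in
the new variables.

\section{Growth Rates and Cycles}\label{Sec:cycles}

A single inequality $D_k<d^k$ certifies that $\lambda(\alpha)<d$. The
definition offers no certificate in the other direction. In this section,
we show that a cycle provides one.

\begin{theorem}[Cycle Formula]\label{Thm:cycles}
For every polynomial abstraction $\alpha$ of a system,
\[ \lambda(\alpha)=\sup_{w\ \mathrm{a\ cycle}}\rho_\alpha(w)\,, \]
where the supremum is $1$ if there are no cycles.
\end{theorem}

A cycle of high degree need not have a high rate. For instance, $t_2$ in
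Example~\ref{Ex:branches} has degree $e$ and rate $1$. We must find long
paths whose degrees keep growing when the path is repeated. To do so, we
track the higher degrees of the maps along with the ordinary one.

\subsection{Preliminaries: Degrees of Rational Maps}

We use the language of nef and big divisor classes from~\cite{Laz}. Let $Z$
be an irreducible complex projective variety of dimension $r\ge1$, with
hyperplane class $H$. For a dominant rational self-map $g$ of $Z$, let
$g^*H$ denote the pullback of $H$ to a smooth birational model of $Z$ on
which $g$ is a morphism. This class is nef and big. Finitely many such
classes can be placed on one model, and their intersection numbers do not
depend on the model. Put
\[ \delta_j(g)=\frac{(g^*H)^j\cdot H^{r-j}}{H^r}\,,\qquad 0\le j\le r\,. \]
The numerator is a positive integer, and $\delta_0(g)=1$. The first
dynamical degree of $g$ is $\lambda_1(g)=\lim_k\delta_1(g^k)^{1/k}$.

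Write $P\preceq M$ when $M-P$ is pseudo-effective. This relation is
preserved by pullback along surjective morphisms. Intersecting it with
$r-1$ nef classes gives an inequality of numbers. We need two known
inequalities for real nef classes.

\paragraph{Siu's inequality} (\cite[Theorem 2.2.15]{Laz} and continuity).
If $P$ and $M$ are nef and $M^r>0$, then
\begin{equation}\label{Eq:siu}
 P\preceq r\,\frac{P\cdot M^{r-1}}{M^r}\,M\,.
\end{equation}

\paragraph{Reverse Khovanskii--Teissier inequality}
(\cite[Theorem 3.5]{JL}; see also~\cite{Dang,LX}). Let $A$ be nef, let $B$
be a product of $j$ nef classes, and let $B'$ be a product of $r-j$ nef
classes. Then
\[ (A^r)\,(B\cdot B')\le\binom rj\,(B\cdot A^{r-j})\,(A^j\cdot B')\,. \]
The cases $j=0$ and $j=r$ are trivial.

\medskip
Let $f,g$ be dominant rational self-maps, and put $A=f^*H$ and
$E=(g\circ f)^*H$. The projection formula gives
$E^j\cdot A^{r-j}=\delta_j(g)A^r$. Taking $B=E^j$ and
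$B'=A^{i-j}\cdot H^{r-i}$, we obtain
\begin{equation}\label{Eq:mixed}
 \frac{E^j\cdot A^{i-j}\cdot H^{r-i}}{H^r}\le2^r\,\delta_i(f)\,\delta_j(g)\,,
 \qquad 0\le j\le i\le r\,.
\end{equation}
In particular, $\delta_j(g\circ f)\le2^r\delta_j(f)\delta_j(g)$. Therefore
\[ \varphi_j(g)=\log\bigl(2^r\,(H^r)\,\delta_j(g)\bigr) \]
is nonnegative and subadditive under composition.

\subsection{Closing a Stationary Sequence}

We use the ergodic theorems of Birkhoff and Kingman, Poincar\'e
recurrence, and the basic properties of induced transformations; see
\cite{Krengel}. Let $(\xi_i)_{i\in\Z}$ be a stationary ergodic process
with values in a countable alphabet $\Xi$. Write $\xi[a,b)$ for the word
$\xi_a\cdots\xi_{b-1}$. We begin with a routine form of Kingman's theorem
for subintervals.

\begin{lemma}\label{Lemma:window}
Let $\varphi\ge0$ be a subadditive function on words with
$\EE\,\varphi(\xi_0)<\infty$. Write $\varphi(a,b)=\varphi(\xi[a,b))$ and
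$\Lambda=\inf_k\EE\,\varphi(0,k)/k$. Almost surely, as $b\to\infty$,
\[ \max_{0\le a<b}\,\bigl|\varphi(a,b)-\Lambda(b-a)\bigr|=o(b)\,. \]
The same holds with $\varphi(-b,-a)$ in place of $\varphi(a,b)$.
\end{lemma}
\begin{proof}
Kingman's theorem gives $\varphi(0,b)=\Lambda b+o(b)$. The lower bound
follows from $\varphi(a,b)\ge\varphi(0,b)-\varphi(0,a)$.

For the upper bound, fix $k$. For each residue class modulo $k$, partition
$[a,b)$ into intervals $[i,i+k)$ with $i$ in that class and at most $2k$
intervals of length one. Averaging over the classes gives
\[ \varphi(a,b)\le\frac1k\sum_{i=a}^{b-1}\varphi(i,i+k)
   +2k\max_{0\le i<b}\varphi(i,i+1)\,. \]
By Birkhoff's theorem, the right side is $(b-a)\,\EE\,\varphi(0,k)/k+o(b)$,
uniformly in $a$. Now choose $k$ with $\EE\,\varphi(0,k)/k$ arbitrarily
close to $\Lambda$. The last assertion follows by reversing time.
\end{proof}

Suppose that each letter $\eta\in\Xi$ carries a dominant rational self-map
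$g_\eta$ of $Z$, and that $\EE\,\varphi_j(g_{\xi_0})<\infty$ for all $j$. For
a word $\zeta$, let $g_\zeta$ be the composition of the maps of its letters,
the first letter acting first. Let
\[ \Lambda_j=\lim_{N\to\infty}\frac1N\log\delta_j(g_{\xi[0,N)}) \]
be the almost sure limits given by Kingman's theorem.

Fix a real number $\tau<\Lambda_1$ such that the numbers
$\Lambda_j-\tau j$, $0\le j\le r$, are distinct. This excludes finitely many
values of $\tau$. Let $\Gamma=\Lambda_p-\tau p$ be the largest of these
numbers, and let $c>0$ be its distance from the next largest. Put
$\varepsilon=\min(c/36,\ \Lambda_1-\tau)$, and choose $m_0\ge1$ with
$2r\,4^re^{-cm_0/2}\le1$. Call a word $\zeta$ of length $a$ \emph{regular}
if
\[ \bigl|\log\delta_j(g_\zeta)-\Lambda_ja\bigr|\le\varepsilon a
   \qquad\text{for }0\le j\le r\,. \]

\begin{lemma}\label{Lemma:convex}
Let $\zeta,\zeta'$ have lengths $a,b\ge m_0$ with $1/8\le a/b\le8$. If
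$\zeta$, $\zeta'$ and $\zeta\zeta'$ are regular, then
\[ 2\,g_\zeta^*H\ \preceq\ e^{\tau a}H+e^{-\tau b}\,g_{\zeta\zeta'}^*H\,. \]
\end{lemma}
\begin{proof}
Put $A=g_\zeta^*H$, $E=g_{\zeta\zeta'}^*H$ and $M=e^{\tau a}H+e^{-\tau b}E$.
All terms in the expansion of $M^r$ are nonnegative. Keeping the term with
$p$ factors $E$ gives
\[ \frac{M^r}{H^r}\ \ge\ e^{\tau a(r-p)-\tau bp}\,\delta_p(g_{\zeta\zeta'})
   \ \ge\ e^{\tau ar}\,e^{(a+b)(\Gamma-\varepsilon)}\,. \]
Next expand $A\cdot M^{r-1}$ and apply~\eqref{Eq:mixed} with $i=j+1$:
\begin{align*}
 \frac{A\cdot M^{r-1}}{H^r}
 &\le 2^r\sum_{j=0}^{r-1}\binom{r-1}{j}\,e^{\tau a(r-1-j)-\tau bj}\,
      \delta_{j+1}(g_\zeta)\,\delta_j(g_{\zeta'})\\
 &\le 2^re^{\tau ar+\varepsilon(a+b)}\sum_{j=0}^{r-1}\binom{r-1}{j}\,
      e^{a(\Lambda_{j+1}-\tau(j+1))+b(\Lambda_j-\tau j)}\,.
\end{align*}
The indices $j$ and $j+1$ cannot both equal $p$. Hence every exponent in
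the last sum is at most $(a+b)\Gamma-c\min(a,b)$. Since
$a+b\le9\min(a,b)$, we get
\[ r\,\frac{A\cdot M^{r-1}}{M^r}\ \le\ r\,4^re^{2\varepsilon(a+b)-c\min(a,b)}
   \ \le\ r\,4^re^{-cm_0/2}\ \le\ \frac12\,. \]
Siu's inequality~\eqref{Eq:siu} now gives $2A\preceq M$.
\end{proof}

The conclusion compares classes rather than numbers. It therefore remains
valid after pullback by any dominant map, whatever was executed before
$\zeta$. This is what allows us to repeat a word indefinitely.

\begin{theorem}[Closing]\label{Thm:closing}
For every $\tau<\Lambda_1$, with positive probability there are infinitely
many $N$ such that the map $g=g_{\xi[0,N)}$ satisfies
\[ \delta_1(g^k)\ge e^{\tau Nk}\qquad\text{for all }k\ge1\,. \]
\end{theorem}
\begin{proof}
After increasing $\tau$ slightly, we may use the notation above. Let
$\mathcal E_m$ be the event that
\begin{enumerate}
\item[(i)] $\xi[a,b)$ is regular whenever $b\ge m$ and $0\le a\le b/2$,
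\item[(ii)] $\xi[-b,-a)$ is regular for the same $a$ and $b$, and
\item[(iii)] $\xi[-m,m)$ is regular.
\end{enumerate}
By Lemma~\ref{Lemma:window}, the probabilities of (i) and (ii) tend to $1$
as $m\to\infty$. So does that of (iii), since $\xi[-m,m)$ is distributed as
$\xi[0,2m)$. Fix $m\ge m_0$ such that $\mathcal E_m$ has positive
probability. There are countably many words of length $m$, so for one of
them, say $\zeta_0$, the event
\[ \mathcal E=\mathcal E_m\cap\{\xi[-m,0)=\zeta_0\} \]
has positive probability. For almost every $\xi\in\mathcal E$, the shift of
$\xi$ by $N$ lies in $\mathcal E$ for infinitely many $N$. We show that every
such $N\ge6m$ has the required property.

Choose $q\ge1$ with $3\cdot2^qm\le N<6\cdot2^qm$. Cut $\xi[0,N)$ into blocks
at the points
\[ 0,\ m,\ 2m,\ 4m,\ \ldots,\ 2^qm,\quad N-2^qm,\ \ldots,\ N-2m,\ N-m,\ N\,. \]
The middle block has length between $2^qm$ and $4\cdot2^qm$, and its
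neighbors have length $2^{q-1}m$. Thus all blocks have length at least $m$,
and adjacent lengths differ by a factor of at most $8$.

Among the cut points from $0$ to $N-2^qm$, each is at most half of the
next. By (i), every block up to and including the middle one is regular, and
so is the concatenation of any two adjacent such blocks. Condition (ii) for
the shifted sequence gives the same for the blocks from the middle one
onward. Finally, the last block is $\xi[N-m,N)=\zeta_0=\xi[-m,0)$. The last
block followed by the first is therefore the word $\xi[-m,m)$, which is
regular by (iii).

Repeat $\xi[0,N)$ and its cuts periodically. We obtain an infinite word with
cut points $0=s_0<s_1<\cdots$, in which every pair of adjacent blocks
satisfies Lemma~\ref{Lemma:convex}. Let $h_i$ be the map of the prefix of
length $s_i$. Apply the lemma to the two blocks that meet at $s_i$, and pull
back by $h_{i-1}$:
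\[ 2\,h_i^*H\ \preceq\ e^{\tau(s_i-s_{i-1})}\,h_{i-1}^*H
   +e^{-\tau(s_{i+1}-s_i)}\,h_{i+1}^*H\,. \]
Intersecting with $H^{r-1}$ shows that the numbers
$y_i=e^{-\tau s_i}\delta_1(h_i)$ satisfy
\[ 2y_i\le y_{i-1}+y_{i+1}\,. \]
We have $y_0=1$. The first block is regular, so
$y_1\ge e^{(\Lambda_1-\varepsilon-\tau)m}\ge1$. A convex sequence whose first
increment is nonnegative is nondecreasing. Hence $y_i\ge1$ for all $i$. The
cut points $s_i=Nk$ give the claim.
\end{proof}

\subsection{From Paths to Cycles}

The updates of a program need not be dominant: consider an assignment such
as $x:=0$. We handle this by restricting to a smallest image.

For a path $u$ ending at $\ell$, let $Z_u\subseteq\PP^{m_\ell}$ be the Zariski
closure of $(\alpha_\ell\circ F_u)(\C^n)$. It is irreducible. Say that a cycle
$w$ at $\ell$ \emph{preserves} $u$ if $Z_{uw}=Z_u$. In that case $Q_w$ induces
a dominant rational self-map $g_w$ of $Z_u$, determined by
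\[ g_w\circ\alpha_\ell\circ F_u=\alpha_\ell\circ F_{uw}\,. \]
Cycles that preserve $u$ are closed under concatenation, and
$g_{ww'}=g_{w'}\circ g_w$.

\begin{lemma}\label{Lemma:compare}
Suppose that $w$ preserves $u$ and that $r=\dim Z_u\ge1$. Then
\[ \delta_j(g_w)\le D(w)^j\quad(0\le j\le r),\qquad
   \deg_\alpha(uw)\le r\,\delta_1(g_w)\deg_\alpha(u)\,. \]
\end{lemma}
\begin{proof}
The map $g_w$ is given by forms of degree $D(w)$ that do not all vanish on
$Z_u$. Hence $g_w^*H\preceq D(w)H$. Replacing the factors $g_w^*H$ one at a
time gives the first inequality.

By~\eqref{Eq:siu}, $g_w^*H\preceq r\,\delta_1(g_w)H$. Pull this relation back
along the dominant map $\alpha_\ell\circ F_u:\PP^n\dashrightarrow Z_u$, and
intersect with $n-1$ hyperplane classes of $\PP^n$. For a nonconstant
polynomial map $P$, the intersection of $P^*H$ with these classes is
$\deg P$, since the homogenized components of $(1,P)$ have no common factor.
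This gives the second inequality.
\end{proof}

We also need the variational principle for subadditive
sequences (\cite{Schreiber}; see also \cite[Appendix A]{Morris13}). Let $T$ be
a continuous self-map of a compact metric space. Let $f_k\ge0$ be continuous
functions with $f_{j+k}\le f_j+f_k\circ T^j$. Then
\begin{equation}\label{Eq:variational}
 \lim_{k\to\infty}\frac1k\max f_k=\sup_\mu\ \lim_{k\to\infty}\frac1k\int f_k\,d\mu\,,
\end{equation}
where $\mu$ ranges over the ergodic invariant probability measures.

\begin{proof}[Proof of Theorem~\ref{Thm:cycles}]
Clearly $1\le\rho_\alpha(w)\le\lambda(\alpha)$ for each cycle $w$. We may
therefore assume that $\lambda(\alpha)>1$.

\emph{Choosing a measure.} Let $\Sigma$ be the compact space of bi-infinite
paths $\omega$, with the shift map. Deleting $|L|$ transitions from each end
of a long path leaves a piece of a bi-infinite path, because each deleted
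part visits some location twice. The deletion divides $D$ by at most
$D_1^{2|L|}$. Hence, for $f_k(\omega)=\log D(\omega[0,k))$, the left side
of~\eqref{Eq:variational} is $\log\lambda(\alpha)$. Let $\mu$ be an ergodic
measure with $\chi=\lim_k\frac1k\int f_k\,d\mu>0$. It suffices to show that
$\sup_w\rho_\alpha(w)\ge e^\chi$.

\emph{Choosing a variety.} Among the nonempty paths that occur with positive
probability under $\mu$, choose $u$ with $r=\dim Z_u$ least. Let $\ell$ be its
final location. Condition $\mu$ on the event $\omega[-|u|,0)=u$, and cut
$\omega$ at the end of each occurrence of $u$. This writes $\omega$ as a
sequence $(\xi_i)_{i\in\Z}$ of cycles at $\ell$, with $\xi_0$ starting at time
$0$. The first return map is ergodic, so this process is stationary and
ergodic. By Kac's formula, $\kappa=\EE\,|\xi_0|$ is finite. Let $w_N$ be the
path $\xi_0\cdots\xi_{N-1}$. The theorems of Birkhoff and Kingman give, almost
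surely,
\begin{equation}\label{Eq:typical}
 \frac{|w_N|}{N}\to\kappa\,,\qquad \frac1N\log D(uw_N)\to\kappa\chi\,.
\end{equation}

Let $\Xi$ be the set of values that $\xi_0$ takes with positive probability,
and let $\eta\in\Xi$. The path $u\eta$ ends with $u$, so
$Z_{u\eta}\subseteq Z_u$. It occurs with positive probability, so
$\dim Z_{u\eta}\ge r$. Since $Z_u$ is irreducible, $\eta$ preserves $u$. If
$r$ were $0$, all the maps $\alpha_\ell\circ F_{uw_N}$ would be constant,
contradicting~\eqref{Eq:typical} and $\chi>0$. So $r\ge1$.

\emph{Closing.} By the first inequality of Lemma~\ref{Lemma:compare},
$\varphi_j(g_\eta)=O(|\eta|)$. Thus $\EE\,\varphi_j(g_{\xi_0})<\infty$, and
Theorem~\ref{Thm:closing} applies on $Z_u$. The second inequality of the
lemma, with~\eqref{Eq:comparable} and~\eqref{Eq:typical}, gives
$\Lambda_1\ge\kappa\chi$. For each $\tau<\kappa\chi$, we therefore find a
sequence $\xi$ satisfying~\eqref{Eq:typical} and infinitely many $N$ with
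\[ D(w_N^k)\ \ge\ \delta_1(g_{w_N}^k)\ \ge\ e^{\tau Nk}
   \qquad\text{for all }k\ge1\,. \]
For these $N$, we have $\rho_\alpha(w_N)\ge e^{\tau N/|w_N|}$, and the right
side tends to $e^{\tau/\kappa}$. Let $\tau$ increase to $\kappa\chi$.
\end{proof}

The same argument gives a statement about rational maps that does not
mention programs.

\begin{corollary}
Let $g_1,\ldots,g_s$ be dominant rational self-maps of an irreducible complex
projective variety of positive dimension. With $w$ ranging over the nonempty
words in $\{1,\ldots,s\}$,
\[ \lim_{k\to\infty}\ \max_{|w|=k}\,\delta_1(g_w)^{1/k}
   =\sup_w\,\lambda_1(g_w)^{1/|w|}\,. \]
\end{corollary}
\begin{proof}
The left side is clearly at least the right side. For the converse,
apply~\eqref{Eq:variational} to $\varphi_1$ on the full shift, and then apply
Theorem~\ref{Thm:closing} to each ergodic measure.
\end{proof}

\section{Finding Abstractions of Least Degree}\label{Sec:finding}

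We now show that the bounds of Theorem~\ref{Thm:upper} are effective, and
that no algorithm closes the gap between them.

\subsection{The Search Procedure}

We use a theorem of Xie~\cite[Theorem 1.3 and Remark 1.4]{Xie}. Given
equations over $\mathbb Q$ for a projective variety and a dominant rational
self-map $g$, one can compute $\lambda_1(g)$ to any prescribed precision.

\begin{theorem}\label{Thm:algorithm}
There are procedures that take a system and a polynomial abstraction
$\alpha$, both with rational coefficients, and do the following.
\begin{enumerate}
\item Compute $\lambda(\alpha)$ to any prescribed precision.
\item Compute a polynomial abstraction of degree at most $d^*(\alpha)+1$ that
  refines $\alpha$.
\item Provided $\lambda(\alpha)$ is not an integer, compute one of degree
  $d^*(\alpha)$, together with a cycle $w$ such that
  $\rho_\alpha(w)>d^*(\alpha)-1$. This cycle rules out every refinement of
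  lower degree, polynomial or not.
\end{enumerate}
\end{theorem}
\begin{proof}
(1) The maps $Q_w$ and the numbers $D_k$ are computable by linear algebra over
$\mathbb Q$. The numbers $D_k^{1/k}$ are upper bounds that converge to
$\lambda(\alpha)$.

For a cycle $w$, the varieties $Z_{w^k}$, $k\ge0$, form a decreasing sequence
of irreducible varieties of dimension at most $n$. Each is the closure of the
image of its predecessor under $Q_w$. So the sequence is constant from its
first repetition on, and $w$ preserves $w^n$. Compute $Z_{w^n}$ by elimination.
If it is a point, then $\rho_\alpha(w)=1$. Otherwise,
Lemma~\ref{Lemma:compare} and~\eqref{Eq:comparable} give
$\rho_\alpha(w)=\lambda_1(g_w)^{1/|w|}$, which we can approximate by Xie's
theorem. Starting from the bound $1$ and running through all cycles and
precisions, we obtain lower bounds for $\lambda(\alpha)$. Their supremum is
$\lambda(\alpha)$ by Theorem~\ref{Thm:cycles}. Stop when the upper and lower
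bounds are close enough.

(2) Use (1) to find $k$ and a rational $\theta$ with
$D_k^{1/k}\le\theta<\lambda(\alpha)+1$. Put $d=\lfloor\theta\rfloor+1$. Since
$\theta<d^*(\alpha)+1$, we have $d\le d^*(\alpha)+1$. Given $k$ and $\theta$,
the construction in Theorem~\ref{Thm:upper} is effective.

(3) Search for integers $d,k$ and a cycle $w$ with $\rho_\alpha(w)>d-1$ and
$D_k<d^k$. By Theorem~\ref{Thm:cycles}, the search succeeds when
$\lambda(\alpha)$ is not an integer. Theorem~\ref{Thm:upper} then supplies a
refinement of degree at most $d$, and Theorem~\ref{Thm:lower} excludes degree
$d-1$.
\end{proof}

\subsection{Integer Growth Rates}

An instance of the \emph{infinite Post correspondence problem} is a list of
pairs $(u_1,v_1),\ldots,(u_s,v_s)$ of nonempty binary words. For a finite or
infinite index sequence $\sigma$, let $u_\sigma$ and $v_\sigma$ be the
corresponding concatenations. A \emph{solution} is an infinite $\sigma$ over
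$\{1,\ldots,s\}$ with $u_\sigma=v_\sigma$. The existence of a solution is
undecidable~\cite{Ruohonen,Finkel}.

\begin{theorem}\label{Thm:undecidable}
Fix $d\ge2$. It is undecidable whether a program with $16$ variables and
monomial updates has an exact polynomial abstraction of degree at most $d$.
This remains so for programs with $\lambda=d$ and $\deg F_w=O(d^{|w|})$.
\end{theorem}
\begin{proof}
Take an instance as above. Say that a finite $\sigma$ \emph{clashes} if neither
of $u_\sigma,v_\sigma$ is a prefix of the other. By K\"onig's lemma, there is no
solution iff all sequences of some length $k\ge1$ clash. Introduce an auxiliary
pair of one-letter words $(u_0,v_0)=(2,3)$. For every finite $\sigma$ over
$\{1,\ldots,s\}$, the sequence $\sigma0$ clashes. Below, $\sigma$ ranges over
sequences in $\{1,\ldots,s\}$.

\paragraph{The matrices.} Read words as digit strings in base $d^2\ge4$. For a
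word $u$, let $\phi_u$ be the increasing affine map from $[0,1]$ onto the closed
interval $I_u$ of numbers that have an expansion beginning with $u$. Let $S_u$
be the $2\times2$ matrix that sends $(1-a,a)$ to $(1-\phi_u(a),\phi_u(a))$. Put
\[ M_i=S_{u_i}\otimes S_{u_i}\otimes S_{v_i}\otimes S_{v_i}\qquad(0\le i\le s)\,, \]
and $M_\sigma=M_{\sigma_1}\cdots M_{\sigma_k}$. These matrices are invertible
and column stochastic, with entries in $\Z[1/d]$.

Let $h$ be the sum of the coordinates on $\R^{16}$, and let
$\Delta=\{z\ge0: h(z)=1\}$. For $a\in[0,1]^4$, put
$\nu(a)=\bigotimes_{j=1}^4(1-a_j,a_j)$. The vertices $e_1,\ldots,e_{16}$ of
$\Delta$ are the points $\nu(a)$ with $a\in\{0,1\}^4$. Let $E$ be the linear
functional with
\[ E(\nu(a))=(a_1-a_3)(a_2-a_4)\,. \]
Then $|E|\le1$ on $\Delta$. The matrix $M_\sigma$ sends each vertex to a point
$\nu(a)$ with $a_1,a_2\in I_{u_\sigma}$ and $a_3,a_4\in I_{v_\sigma}$. If $\sigma$
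clashes, these intervals have disjoint interiors, so $E\ge0$ on $M_\sigma\Delta$.
For the same reason, $E\ge0$ on $M_\sigma M_0\Delta$ for every finite $\sigma$.

Define $T=M_0\cdot\operatorname{diag}\bigl(1-E(e_j)/d\bigr)$. This matrix is
invertible and nonnegative, with entries in $\Z[1/d]$. For $z\ge0$,
\begin{equation}\label{Eq:test}
 h(Tz)=h(z)-E(z)/d\,,\qquad Tz\in h(Tz)\cdot M_0\Delta\,.
\end{equation}
Let $\mathcal M=\{M_1,\ldots,M_s,T\}$. Call a convex set $K\subseteq\Delta$
\emph{safe} if it contains $M_0\Delta$, is mapped into itself by
$M_1,\ldots,M_s$, and satisfies $E\ge0$. By~\eqref{Eq:test}, if $K$ is safe,
then every matrix in $\mathcal M$ maps
\[ P_K=\conv\bigl(\{0\}\cup K\cup\tfrac12\Delta\bigr) \]
into itself. The convex hull of all the sets $M_\sigma M_0\Delta$ is safe. Hence
every product of matrices from $\mathcal M$ has column sums at most $2$.

\paragraph{The program.} Choose $q\ge1$ such that $d^qM$ is an integer matrix
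for each $M\in\mathcal M$. Let $F_M$ be the monomial map with
$x^e\circ F_M=x^{d^qMe}$ for all exponent vectors $e$. The program has a main
location and, for each $M\in\mathcal M$, a separate cycle of length $q$ through
it. This cycle performs $q-1$ identity updates and then $F_M$. The bound on
column sums gives $\deg F_w\le2d^{\,q+|w|}$. Since $M_1$ is stochastic,
$\lambda=d$.

The program has an exact polynomial abstraction of degree at most $d$ iff some
finite dimensional space $V$ of polynomials generates $\R[x]$ and satisfies
\begin{equation}\label{Eq:closedV}
 V\circ F_M\subseteq\pp{V}{d^q}\qquad\text{for all }M\in\mathcal M\,.
\end{equation}
In one direction, take the space at the main location. In the other, use $V$ at
the main location and $\pp{V}{d^j}$ after $j$ identity updates.

\paragraph{If there is no solution, then $V$ exists.} Suppose that all sequences
of length $k\ge1$ clash. Then
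\[ K=\conv\Bigl(\ \bigcup_{|\sigma|<k}M_\sigma M_0\Delta\ \cup
   \bigcup_{|\sigma|=k}M_\sigma\Delta\Bigr) \]
is safe, and $P_K$ is a rational polytope. Let $P$ be an even integer multiple of
$P_K$ with integer vertices. Let $V$ be spanned by the monomials with exponents
in $16P$. It contains all the variables, and $V\circ F_M$ is spanned by monomials
with exponents in $16d^qP$.

By Carath\'eodory's theorem, a point of $cP$ is a nonnegative combination of at
most $17$ vertices of $P$ with coefficients summing to $c$. If $c\ge17$, some
coefficient is at least $1$, and subtracting that vertex leaves a point of
$(c-1)P$. Thus a lattice point of $16d^qP$ is a lattice point of $16P$ plus
$16(d^q-1)$ vertices. Grouping the vertices sixteen at a time
proves~\eqref{Eq:closedV}.

\paragraph{If $V$ and a solution exist, then an eventually periodic solution
exists.} Let $P$ be the convex hull of $0$ and the exponents that occur in $V$.
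Each $M\in\mathcal M$ is invertible, so composition with $F_M$ keeps distinct
monomials distinct. Hence~\eqref{Eq:closedV} gives $MP\subseteq P$. Rescale $P$ so
that the maximum of $h$ on it is $1$, and let $K=P\cap\Delta$. This nonempty
polytope is mapped into itself by $M_1,\ldots,M_s$. By~\eqref{Eq:test}, $E\ge0$ on
$K$.

For an infinite sequence $\sigma$, let $\bar u,\bar v$ be the numbers with digits
$u_\sigma,v_\sigma$, and put $\pi(\sigma)=\nu(\bar u,\bar u,\bar v,\bar v)$. For every
$z\in\Delta$, the points $M_{\sigma_1}\cdots M_{\sigma_k}z$ converge to $\pi(\sigma)$.
In particular, $\pi(\sigma)\in K$. Moreover, $E(\pi(\sigma))=(\bar u-\bar v)^2$. Only
the digits $0$ and $1$ occur and the base is at least $4$, so this vanishes iff
$\sigma$ is a solution.

Now let $\sigma$ be a solution, and put
\[ K_k=\{z\in K:\ E(M_{\sigma_1}\cdots M_{\sigma_k}z)=0\}\,. \]
The functional in this definition is nonnegative on $K$, so $K_k$ is a face of $K$.
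It is nonempty, since it contains $\pi(\sigma_{k+1}\sigma_{k+2}\cdots)$. A polytope
has finitely many faces, so $K_k=K_{k'}$ for some $k<k'$. For
$\gamma=\sigma_{k+1}\cdots\sigma_{k'}$, we have $M_\gamma K_{k'}\subseteq K_k=K_{k'}$.
Iterating and passing to the limit gives $\pi(\gamma\gamma\cdots)\in K_k$. Therefore
$\sigma_1\cdots\sigma_k\gamma\gamma\cdots$ is a solution.

\paragraph{The reduction.} Suppose that we could decide whether $V$ exists. If it
does not, the instance has a solution. If it does, the instance has either no
solution or an eventually periodic one. In that case, search in parallel for a
length at which all sequences clash and for an eventually periodic solution.
Equality of eventually periodic words is decidable, and one of the searches
succeeds. This would decide the infinite Post correspondence problem.
\end{proof}

\section{Conclusion and Future Directions}

We have shown that the least degree of an exact polynomial CoB abstraction lies
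between $\lambda$ and $\lfloor\lambda\rfloor+1$, and that $\lambda$ is determined by the
dynamical degrees of the cycles of the system. For rational coefficients, the least
degree can be computed to within one, and it cannot in general be computed exactly.

Several questions remain. The programs in Theorem~\ref{Thm:undecidable} have
branches. For a loop with a single polynomial update $F$ and $d\ge2$, we do not know
whether $\deg F^k=O(d^k)$ implies $d^*\le d$. Our constructions make no attempt to
limit the number of new variables, and the proof of the cycle formula gives no
explicit bound on the length of a nearly optimal cycle. Finally, one could require
the identities~\eqref{Eq:abstraction} only on the guards. With equality guards, this
can permit lower degrees, and our results do not determine how much lower.

\end{document}
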